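# Short Proofs of Strong $\mathcal{NP}$-Hardness for Three Degree-Constrained Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Catanzaro, Joret, Pierre, and Pisanu showed that, for every fixed $k\ge 3$, the *Network Design Problem* is strongly $\mathcal{NP}$-hard over trees whose internal vertices have degree exactly $k$. They showed the same for minimizing and for maximizing a nonnegative weighted sum of path-lengths between the leaves of such a tree. We give a short proof of each of these three theorems, treating all $k\ge 3$ at once and using no exchange arguments. The proofs extend to the restricted and nonlinear variants that these authors show to be hard, with one limitation: for nonlinear minimization of leaf path-lengths, we also assume that the cost function is convex.

**KEYWORDS**

network design, degree constraints, Kraft equality, computational complexity.

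## 1 | INTRODUCTION

The *Network Design Problem (NDP)* asks for a network, within a given budget, in which the total distance between pairs of vertices is as small as possible. Johnson, Lenstra, and Rinnooy Kan [1] proved it $\mathcal{NP}$-hard even when the network is a spanning tree. Motivated by the Balanced Minimum Evolution Problem of phylogenetics, Catanzaro, Joret, Pierre, and Pisanu [2] studied versions in which all internal vertices of the tree have the same prescribed degree.

Fix an integer $k\ge3$. Let $\Theta_n^k$ be the set of $n$-leaf trees in which every other vertex has degree $k$, and let $\mathcal G_n^k$ be the class of graphs with a spanning tree in $\Theta_n^k$. A $\Gamma$-*tree* is a member of $\Theta^k_{|\Gamma|}$ with leaf-set $\Gamma$. For vertices $u,v$ of a tree $T$, the *path-length* $\tau^T_{uv}$ counts the edges of the path joining them, and $L^w_T(u,v)$ is the weight of this path under edge weights $w$. Sums over pairs range over unordered pairs of distinct elements; using ordered pairs would not change the optimal solutions. The three problems of [2] are as follows.

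**Problem 1** (The $k$-NDP)**.** Given $G\in\mathcal G_n^k$ with positive rational edge weights $w$, minimize $\sum_{\{u,v\}\subseteq V(G)}L_T^w(u,v)$ over the spanning trees $T\in\Theta_n^k$ of $G$.

**Problem 2** (The Min-$(k,\tau)$-NDP)**.** Given a set $\Gamma$ of items that admits a $\Gamma$-tree, and nonnegative rationals $d_{ij}=d_{ji}$ for $i,j\in\Gamma$, minimize $\sum_{\{i,j\}\subseteq\Gamma}d_{ij}\tau^T_{ij}$ over all $\Gamma$-trees $T$.

**Problem 3** (The Max-$(k,\tau)$-NDP)**.** Given the same input, maximize the same sum.

All three are shown to be strongly $\mathcal{NP}$-hard in [2]. The proof for Problem 1 goes through an exact cover problem. The proof for Problem 2 starts from graph bisection and shapes the optimal tree with four large weights and several exchange arguments. The proof for Problem 3 starts from maximum cut, forces a caterpillar, and rearranges its leaves. The last two are written for $k=3$ and then adapted to larger $k$.

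Table 1 lists related results. The closest is due to Mirzaei [3], who treats Problem 2 for $k=3$, as well as a variant with bounded degrees. His argument first characterizes, by exchanges of leaves and subtrees, the trees that minimize the sum of all leaf-to-leaf distances.

**TABLE 1** Related $\mathcal{NP}$-hardness results for minimizing a weighted sum of path-lengths.

| Admissible trees | Position of the items | Reference |
|---|---|---|
| Cubic, or of bounded degree | Leaves | [3] |
| A fixed complete $d$-ary tree | Leaves | [4] |
| Degree sequence given in the input | All vertices | [5] |
| Maximum degree 3 | All vertices | [6] |

**Contributions.**
We reprove the three hardness theorems of [2] for every $k\ge 3$. Each proof rests on one observation.

- For Problem 1, pendant vertices can make all feasible trees isomorphic. It then matters only whether a tree uses a heavy edge.
- For Problem 2, heavy weights at a *single* leaf force a perfect tree, by the Kraft equality.
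- For Problem 3, every edge of a tree defines a cut. This bounds the cost of all trees at once, so the shape of an optimal tree need not be determined.

Several ingredients are borrowed. Section 3 combines two textbook uses of Hamiltonicity (see [7]): pendant vertices for degree constraints, and weights 1 and 2 as for the traveling salesman problem.

Section 4 follows the plan of Mirzaei [3], which is to force a balanced tree, complement the weights, and read a partition from the subtrees. Coloring was also used for phylogenetic objectives by Fiorini and Joret [8] and, with a forced balanced tree, by Moulton, Spillner, and Wu [9]. Proposition 1 is the classical source coding bound for equiprobable symbols [10], and the Kraft equality is a standard tool for path-length matrices [11]. Our simplification is to use this bound in place of a structural analysis.

Section 5 uses the same source problem and the same good solution as [2]. Its padding goes back to the reduction from maximum cut to linear arrangement by Garey, Johnson, and Stockmeyer [12].

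Table 2 matches our statements with those of [2]. The only results we use without proof are the $\mathcal{NP}$-completeness of Hamiltonian path, graph coloring, and maximum cut.

**TABLE 2** Results reproved in this article.

| Problem | In [2] | Here |
|---|---|---|
| $k$-NDP | Theorem 1 | Theorem 1 |
| Min-$(k,\tau)$-NDP | Theorems 2, 3 | Theorem 2 |
| Max-$(k,\tau)$-NDP | Theorems 4, 5 | Theorem 3 |
| Leaf-restricted and nonlinear $k$-NDP | Theorems 6, 9 | Theorem 4 |
| Fixed-tree variants | Theorems 7, 8 | Theorem 5 |
| Min-$(k,f(\tau))$-NDP | Theorem 10 | Theorem 6 (convex $f$ only) |
| Max-$(k,\tau^\alpha)$-NDP, $\alpha\ge1$ | Theorem 11 | Theorem 7 |

## 2 | NOTATION AND DEFINITIONS

All graphs are finite and simple. A vertex of a tree is *internal* if it is not a leaf. By counting degrees, a tree of $\Theta_n^k$ with $m$ internal vertices has $n=(k-2)m+2$ leaves. Its internal vertices induce a tree with $m-1$ edges, which we call *internal edges*. In particular, every path-length is at most $m+1\le n-1$.

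The tree is a *caterpillar* if its internal vertices induce a path. When $m\ge2$, each end of this path is adjacent to $k-1$ leaves and each of its other vertices to $k-2$ leaves. Thus all caterpillars in $\Theta^k_n$ are isomorphic.

For a set $S$ of vertices of $T$, we write $\tau^T(S)=\sum_{\{i,j\}\subseteq S}\tau^T_{ij}$. In a rooted tree, the *depth* of a vertex is its path-length to the root, and every vertex counts as one of its own ancestors.

## 3 | ON THE $\mathcal{NP}$-HARDNESS OF THE $k$-NDP

**Theorem 1.** *For every $k\ge3$, the $k$-NDP is strongly $\mathcal{NP}$-hard, even when all weights are 1 or 2.*

We reduce from the following $\mathcal{NP}$-complete problem.

**Problem 4** (Hamiltonian path between two vertices [7])**.** Given a graph $H=(V,E)$ and distinct $s,t\in V$, decide whether $H$ has a Hamiltonian path from $s$ to $t$.

*Proof of Theorem 1.* Build $G$ from the complete graph on $V$ by attaching $k-1$ new pendant vertices to each of $s$ and $t$, and $k-2$ to every other vertex of $V$. There are $n=(k-2)|V|+2$ pendant vertices. Give weight 1 to the pendant edges and to the edges of $H$, and weight 2 to all other edges.

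A spanning tree $T$ of $G$ consists of all pendant edges together with a spanning tree $P$ of the complete graph on $V$. Every vertex of $V$ has a pendant neighbor and a neighbor in $P$, so it is internal in $T$. Hence $T\in\Theta_n^k$ if and only if $P$ has degree 1 at $s$ and $t$ and degree 2 elsewhere, that is, $P$ is a path from $s$ to $t$ through all of $V$.

It follows that $G\in\mathcal G_n^k$ and that every feasible tree is a caterpillar. Thus $C=\tau^T(V(G))$ is the same for all feasible $T$, and it can be computed in polynomial time. Since all weights are at least 1,
$$\sum_{\{u,v\}\subseteq V(G)}L_T^w(u,v)\ \ge\ C,$$
with equality if and only if $T$ has no edge of weight 2, that is, $P$ lies in $H$. So the optimum is at most $C$ exactly when $H$ has a Hamiltonian path from $s$ to $t$. □

## 4 | ON THE $\mathcal{NP}$-HARDNESS OF THE MIN-$(k,\tau)$-NDP

**Theorem 2.** *For every $k\ge3$, the Min-$(k,\tau)$-NDP is strongly $\mathcal{NP}$-hard.*

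Put $q=k-1$ and $c=q^2$. We use instances with $\Gamma=X\cup\{r\}$, where $r\notin X$ and $|X|=N=q^h$ for some $h\ge2$. Given a $\Gamma$-tree $T$, delete $r$ and root the remaining tree at the former neighbor of $r$. Depths and ancestors refer to this rooted tree. Its leaf-set is $X$, and each of its other vertices has $q$ children.

Call $T$ *perfect* if every item of $X$ has depth $h$. The perfect $\Gamma$-trees arise by placing $X$ in any order on the leaves of the complete rooted tree with $q$ children per internal vertex and height $h$, and attaching $r$ to the root.

**Proposition 1.** *Every $\Gamma$-tree $T$ satisfies $\sum_{i\in X}\tau^T_{ri}\ge N(h+1)$, with equality if and only if $T$ is perfect.*

*Proof.* Let $h_i=\tau^T_{ri}-1$ be the depth of $i\in X$, and let $\bar h$ be the average of these depths. A walk that starts at the root and repeatedly moves to a uniformly random child ends at $i$ with probability $q^{-h_i}$. This gives the Kraft equality $\sum_{i\in X}q^{-h_i}=1$. By the inequality of arithmetic and geometric means,
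$$q^{-h}=\frac1N\sum_{i\in X}q^{-h_i}\ \ge\ q^{-\bar h}.$$
So $\bar h\ge h$, with equality if and only if every $h_i$ equals $h$. □

A perfect tree has $c$ vertices at depth 2. The *color* of an item of $X$ is its ancestor at that depth. A set of items is *rainbow* if its members have distinct colors.

**Proposition 2.** *Let $B=c^2-c^2/q+(h-1)c(c-1)$. If $T$ is perfect and $S\subseteq X$ has $c$ elements, then $\tau^T(S)\le B$, with equality if and only if $S$ is rainbow.*

*Proof.* Say that two items are *separated at depth* $\ell\in\{1,\dots,h\}$ if their ancestors at that depth differ. Their path-length is twice the number of depths at which they are separated. Hence
$$\tau^T(S)=2(a_1+\dots+a_h),$$
where $a_\ell$ counts the pairs of $S$ separated at depth $\ell$. Let $s_1,\dots,s_q$ be the numbers of items of $S$ below the children of the root. Using the Cauchy–Schwarz inequality for the first bound, we have
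$$2a_1=c^2-\sum_{t=1}^q s_t^2\le c^2-\frac{c^2}{q},\qquad 2a_\ell\le c(c-1)\quad(2\le \ell\le h).\tag{1}$$
These bounds sum to $B$. If $S$ is rainbow, it has exactly one item of each color. Then every $s_t$ equals $q$ and all pairs are separated from depth 2 onward, so all bounds in (1) are tight. Otherwise, the bound on $a_2$ is strict. □

We reduce from the following problem, which is $\mathcal{NP}$-complete for every fixed $c\ge3$.

**Problem 5** (Graph $c$-coloring [7])**.** Given a graph $H=(V,E)$, decide whether $V$ can be colored with $c$ colors so that adjacent vertices receive different colors.

*Proof of Theorem 2.* For each edge $e=uv$ of $H$, let $S_e$ consist of $u$, $v$, and $c-2$ new items used only for $e$. Let $h\ge 2$ be the least integer with $q^{h-2}\ge|V|+(c-2)|E|$. Form $X$ from $V$ and the new items by adding dummy items until $|X|=N=q^h$. For distinct $i,j\in X$, set

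- $d_{ri}=N^3$;
- $d_{ij}=0$ if some $S_e$ contains both $i$ and $j$;
- $d_{ij}=1$ otherwise.

Since $N=O(|V|+|E|)$, the size of the instance and all its numbers are polynomially bounded. No pair of items lies in two of the sets $S_e$, so the cost of a $\Gamma$-tree $T$ is
$$N^3\sum_{i\in X}\tau^T_{ri}+\Big(\tau^T(X)-\sum_{e\in E}\tau^T(S_e)\Big).$$
The term in parentheses is a sum of fewer than $N^2$ path-lengths, each at most $N$, so it lies in $[0,N^3)$. By Proposition 1 and the integrality of path-lengths, every optimal tree is perfect.

The quantity $A=N^3\sum_{i\in X}\tau^T_{ri}+\tau^T(X)$ is the same for all perfect trees and can be computed in polynomial time. By Proposition 2, the optimum is at most $A-|E|B$ if and only if some perfect tree makes every $S_e$ rainbow.

Such a tree gives different colors to the ends of each edge, so it yields a $c$-coloring of $H$. Conversely, take a $c$-coloring of $H$, and give the new items of each $S_e$ the $c-2$ colors not used on the ends of $e$, one each. By the choice of $h$, every color class has at most $q^{h-2}$ items. We can therefore place the classes below distinct vertices of depth 2 and fill the remaining leaves with dummy items. In this perfect tree, every $S_e$ is rainbow. □

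## 5 | ON THE $\mathcal{NP}$-HARDNESS OF THE MAX-$(k,\tau)$-NDP

**Theorem 3.** *For every $k\ge3$, the Max-$(k,\tau)$-NDP is strongly $\mathcal{NP}$-hard, even when every $d_{ij}$ is 0 or 1.*

We reduce from the following $\mathcal{NP}$-complete problem.

**Problem 6** (Maximum cut [12])**.** Given a graph $H=(V,E)$ and an integer $K$, decide whether $V$ splits into two parts joined by at least $K$ edges.

Let $p=|V|\ge2$, let $\mu$ be the size of a maximum cut of $H$, and let $m\ge p$ be an integer. Form $\Gamma$ by adding dummy items to $V$ until $|\Gamma|=(k-2)m+2$. Set $d_{ij}=1$ if $ij\in E$, and $d_{ij}=0$ otherwise. A $\Gamma$-tree $T$ then has $m$ internal vertices and cost $z(T)=\sum_{ij\in E}\tau^T_{ij}$.

Deleting an edge of $T$ splits $V$ into two parts, one possibly empty, and so defines a cut of $H$. Let $\mu(T)\le\mu$ be the largest size of such a cut.

**Proposition 3.** *(i) Every $\Gamma$-tree $T$ satisfies $z(T)\le2|E|+m\,\mu(T)$.*

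*(ii) Some caterpillar $\Gamma$-tree $T$ has $\tau^T_{ij}\ge m-p+2$ for at least $\mu$ edges $ij\in E$.*

*Proof.* (i) Consider the $|E|$ paths of $T$ that join the ends of an edge of $H$. Each has exactly two edges that are not internal. Each of the $m-1$ internal edges lies on at most $\mu(T)$ of these paths.

(ii) Let $(U,W)$ be a maximum cut, and take a caterpillar with internal path $x_1\cdots x_m$. Every $x_t$ is adjacent to a leaf. Place the items of $U$ on leaves adjacent to the first $|U|$ vertices of the path, those of $W$ on leaves adjacent to the last $|W|$, and the dummy items on the other leaves. Every path from $U$ to $W$ then has at least $m-p$ internal edges and two further edges. □

*Proof of Theorem 3.* Take $m=p^3$, so that $m>p\mu$, and let $z^*$ be the optimum. All path-lengths between leaves are at least 2, so Proposition 3 gives
$$m(\mu-1)<(m-p)\mu\le z^*-2|E|\le m\mu .$$
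Hence $\mu\ge K$ if and only if $z^*>2|E|+m(K-1)$. □

## 6 | CONSEQUENCES FOR RESTRICTED AND NONLINEAR VARIANTS

In this section, $k\ge3$, the function $f\colon\mathbb R^+\to\mathbb R^+$, and the exponent $\alpha$ are fixed. For nonlinear objectives, the answer to the source problem is read directly from an optimal tree, so the reductions never evaluate the objective.

**On the leaf-restricted and nonlinear $k$-NDP.**

**Theorem 4.** *Let $f$ be strictly increasing. The $k$-NDP remains strongly $\mathcal{NP}$-hard with objective $\sum f(L^w_T(u,v))$, whether the sum ranges over all pairs of vertices or over all pairs of leaves.*

*Proof.* Use the instance of Section 3. Its feasible trees are isomorphic, so the corresponding sum of the values $f(\tau^T_{uv})$ is constant. This constant is a lower bound on the objective. Since every edge of $T$ lies on a path between two leaves, the bound is attained exactly when $T$ has no edge of weight 2. So an optimal tree contains a Hamiltonian path of $H$ from $s$ to $t$ whenever one exists. □

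**On the fixed-tree problems.**

**Theorem 5.** *Problems 2 and 3 remain strongly $\mathcal{NP}$-hard when the solution must be isomorphic to a given $\Gamma$-tree.*

*Proof.* In Section 4, prescribe the perfect tree. This leaves the optimum unchanged. In Section 5, prescribe the caterpillar. Both bounds of Proposition 3 still apply. □

**On the Min-$(k,f(\tau))$-NDP.**
Theorem 10 of [2] is stated for strictly increasing $f$ with $ax\le f(x)\le b^x$, where $a>0$ and $b>1$. We prove the convex case and make no claim about nonconvex $f$.

**Theorem 6.** *Let $f$ be strictly increasing and convex, with $f(x)\le b^x$ for some constant $b>1$. Then minimizing $\sum_{\{i,j\}\subseteq\Gamma}d_{ij}f(\tau^T_{ij})$ over all $\Gamma$-trees is strongly $\mathcal{NP}$-hard.*

*Proof.* We may assume that $b$ is an integer. Fix an integer $\gamma\ge1/(f(2)-f(1))$. In the instance of Section 4, replace the weight $N^3$ by $M=\gamma N^2b^{2h}$, which is polynomially bounded because $h=\log_qN$.

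Put $\sigma=f(h+2)-f(h+1)$. By convexity, $\sigma\ge1/\gamma$ and $f(x)\ge f(h+1)+\sigma(x-h-1)$ for every positive integer $x$. By Proposition 1, a tree that is not perfect therefore costs at least $MNf(h+1)+N^2b^{2h}$. A perfect tree costs less, as its path-lengths within $X$ are at most $2h$. So every optimal tree is perfect.

In a perfect tree, the depths at which two items are separated form a final segment of $\{1,\dots,h\}$. By telescoping, with the notation of Proposition 2,
$$\sum_{\{i,j\}\subseteq S}f(\tau^T_{ij})=\sum_{\ell=1}^h\lambda_\ell a_\ell,$$
where $\lambda_h=f(2)$ and $\lambda_\ell=f(2h-2\ell+2)-f(2h-2\ell)$ for $\ell<h$. All $\lambda_\ell$ are positive, so by (1) this sum is largest exactly when $S$ is rainbow. The cost of a perfect tree is a constant minus the total of these sums over the sets $S_e$. As in Section 4, an optimal tree makes every $S_e$ rainbow if and only if $H$ is $c$-colorable. □

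**On the Max-$(k,\tau^\alpha)$-NDP.**

**Theorem 7.** *For every real $\alpha\ge1$, maximizing $\sum_{\{i,j\}\subseteq\Gamma}d_{ij}(\tau^T_{ij})^\alpha$ over all $\Gamma$-trees is strongly $\mathcal{NP}$-hard, even when every $d_{ij}$ is 0 or 1.*

*Proof.* Use the instance of Section 5 with $m=(\lceil\alpha\rceil+1)p^3$, and let $T$ be optimal. Every path-length is at most $D=m+1$. By Bernoulli's inequality and the two parts of Proposition 3,
$$D^{\alpha-1}(D-\alpha p)\mu\ \le\ (D-p)^\alpha\mu\ \le\ \sum_{ij\in E}(\tau^T_{ij})^\alpha\ \le\ D^{\alpha-1}z(T)\ \le\ D^{\alpha-1}\big(2|E|+D\mu(T)\big).$$
Thus $D(\mu-\mu(T))\le2|E|+\alpha p\mu<D$, and so $\mu(T)=\mu$. A maximum cut of $H$ is found by inspecting the edges of $T$. □
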